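\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Kingman's Bound for Homogeneous Tandem Networks:\\ a Sharp Factor of Two per Hop}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For one server with i.i.d.\ arrivals and services, Kingman's martingale bound controls the backlog through a single number, the decay rate $\theta^*$. We ask whether $\theta^*$ and the number $n$ of servers still suffice in a tandem network whose processes are independent and have i.i.d.\ increments. In general they do not, which refutes a bound announced by Angrishi and Killat. They do when the network is homogeneous, for instance when the servers and their one-hop cross flows are identically distributed. The end-to-end backlog $q$ then satisfies $\E[e^{\theta q}]\leq 2^{n-1}(1-\theta/\theta^*)^{-n}$ for $0<\theta<\theta^*$, and the constant $2^{n-1}$ is optimal for every $n$. Moreover, for fixed $n$, the supremum of $\p(\theta^*q\geq x)$ over these networks is equivalent to $(2x)^{n-1}e^{-x}/(n-1)!$ as $x\to\infty$. The proof replaces the union bound, at every hop, by a quantity that involves two adjacent servers only, and bounds this quantity with the Dirichlet principle. We also obtain delay bounds, and explicit bounds for non-homogeneous networks and for a Markov-modulated flow of interest.
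\end{abstract}

\section{Introduction}

Buffers and deadlines are often dimensioned for a small target violation probability, and with only partial knowledge of the traffic and of the links. Bounds that need few parameters, and that remain informative when the network is heavily loaded, are therefore of particular value.

For one server with i.i.d.\ arrivals and services, such a bound goes back to Kingman~\cite{Kin64}. If $\theta^*$ is the largest exponent at which the effective bandwidth of the flow does not exceed the effective capacity of the server, then $\p(q\geq b)\leq e^{-\theta^*b}$. Nothing else about the distributions is needed, not even the load. Stochastic Network Calculus (SNC)~\cite{Chang2000} extends exponential bounds to sequences of servers, but this feature is lost on the way.

\paragraph{Existing end-to-end analyses.}
The analysis by moment-generating functions (MGF) of Fidler~\cite{Fid06}, and its Pay-Multiplexing-Only-Once (PMOO) version by Bouillard, Nikolaus and Schmitt~\cite{BNS22}, use one union bound per server. Each of them produces a prefactor that diverges in heavy traffic. Martingales avoid this loss for a single server~\cite{Duf94,PC14}. Bouillard~\cite{Bou22,Bou24} showed how to apply them at one server of a tandem, which removes one of the $n$ prefactors and leaves the others.

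For tandems of GI/G/1 queues, Ganesh~\cite{Gan98} identified the decay rate of the sojourn time. Ciucu and Mehri~\cite{CM23,CM25} proved non-asymptotic bounds in which the exponential is multiplied by a polynomial. The coefficients depend on the distributions, and accurate closed forms are worked out for two queues with exponential service times. Exact laws are known for special models, in particular for Brownian queues fed at constant rate, by FitzGerald and Warren~\cite{FW20}.

The only end-to-end bound we know of that involves just $\theta^*$ and $n$ was announced by Angrishi and Killat~\cite{AK11}. Bouillard~\cite[Section~4]{Bou22} located a gap in its proof and showed by simulation that an intermediate inequality fails. This leaves a question open: \emph{does a bound in terms of $\theta^*$ and $n$ exist at all, and if so, how large must it be?}

\paragraph{Contribution of the paper.}
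We consider independent processes with i.i.d.\ increments.
\begin{itemize}
\item For arbitrary servers no such bound exists, even when $n=2$. The final statement of~\cite{AK11} is thus false (Proposition~\ref{prop:no}).
\item For homogeneous networks, in the sense of $(H_3)$ below, it exists. For $n\geq2$, $0<\theta<\theta^*$ and $x>n-1$, whatever the distributions and the load (Corollary~\ref{cor:kingman}),
\[
\E[e^{\theta q(t)}]\leq\frac{2^{n-1}}{(1-\theta/\theta^*)^n}
\qquad\text{and}\qquad
\p(\theta^*q(t)\geq x)\leq\Big(\frac{2ex}{n-1}\Big)^{n-1}e^{-x}.
\]
\item The constant $2^{n-1}$ is optimal. For fixed $n$ and $x\to\infty$, the worst violation probability over homogeneous networks is equivalent to $2^{n-1}x^{n-1}e^{-x}/(n-1)!$ (Theorem~\ref{th:sharp}). This is $2^{n-1}$ times the tail of a sum of $n$ independent variables that each attain Kingman's bound.
\end{itemize}
The explicit tail bound is a special case of Theorem~\ref{th:main}, which also covers delays, a Markov-modulated flow of interest, and non-homogeneous networks.

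\paragraph{Organization of the paper.}
Section~\ref{sec:framework} describes the model. Section~\ref{sec:results} reduces a tandem to its pairs of adjacent servers, analyzes one pair, and states the main results. Section~\ref{sec:AK} returns to the bound of~\cite{AK11}, and Section~\ref{sec:num} gives a numerical comparison. The proofs are gathered in Section~\ref{sec:proofs}.

\section{Stochastic Network Calculus framework}
\label{sec:framework}

We use the discrete-time model of~\cite{Bou22}. A sequence $(x(v))_{v\in\N}$ of increments defines the bivariate process $X(u,t)=\sum_{v=u}^{t-1}x(v)$, and we drop the slot $v$ when only the distribution matters. The (min,plus)-convolution is $X*Y(u,t)=\min_{u\leq v\leq t}X(u,v)+Y(v,t)$. The $k$-th coefficient of a power series $F$ is $[z^k]F$, and $F\preceq G$ means that $[z^k]F\leq[z^k]G$ for all $k$.

\subsection{Tandem network model}

\begin{assumption}[Topology and processes]\leavevmode
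\begin{itemize}
\item[$(H_1)$] There are $n\geq2$ work-conserving servers, and server $j$ offers the service $s_j(v)\in\N$ in slot $v$. Flow $i\in\{1,\dots,m\}$ brings the amount $a_i(v)\in\N$ and visits servers $f_i,\dots,\ell_i$. Multiplexing is arbitrary and each flow is FIFO. The flow of interest, flow~$1$, visits every server. Its arrival process is denoted by $A$.
\item[$(H_2)$] All arrival and service processes are mutually independent. The services and the cross flows $i\geq2$ have i.i.d.\ increments. Flow~$1$ is a stationary Markov-modulated process (MMP) with a finite ergodic modulating chain. None of the \emph{residual services}
\[
r_j=s_j-\sum_{i\geq2:\ f_i\leq j\leq\ell_i}a_i
\]
is almost surely constant.
\end{itemize}
\end{assumption}

Let $R_j$ be the process with increments $r_j$, and $R_{j:k}=R_j*\dots*R_k$. The vectors $(r_1(v),\dots,r_n(v))$ are i.i.d.\ in $v$, but their coordinates are dependent when a cross flow visits several servers. The effective residual capacity is
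\[
\rho_j(\theta)=-\tfrac1\theta\ln\E[e^{-\theta r_j}],\qquad\theta>0.
\]
The last part of $(H_2)$ only serves to make $\rho_j$ strictly decreasing where it is finite.

Two adjacent servers share the cross traffic $a_j^{\rm sh}=\sum_{i\geq2:\,f_i\leq j<\ell_i}a_i$. We can write $r_j=r_j^{\rm out}-a_j^{\rm sh}$ and $r_{j+1}=r_{j+1}^{\rm in}-a_j^{\rm sh}$, with
\[
r_j^{\rm out}=s_j-\sum_{i:\,\ell_i=j}a_i
\qquad\text{and}\qquad
r_{j+1}^{\rm in}=s_{j+1}-\sum_{i:\,f_i=j+1}a_i .
\]
The variables $r_j^{\rm out}$, $r_{j+1}^{\rm in}$ and $a_j^{\rm sh}$ are independent.

\begin{assumption}[Homogeneity, assumed only where stated]\leavevmode
\begin{itemize}
\item[$(H_3)$] For all $j<n$, $r_j^{\rm out}$ and $r_{j+1}^{\rm in}$ have the same distribution.
\end{itemize}
\end{assumption}
Under $(H_3)$ all the $r_j$ have the same distribution, and we write $\rho$ for $\rho_j$.

\begin{example}
Take identically distributed servers. Then $(H_3)$ holds if there is no cross traffic, or if the servers have identically distributed one-hop cross flows. More generally, it holds if at each hop the cross flows that leave are replaced by flows with the same distributions.
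\end{example}

\subsection{Performance bounds and arrival martingale}

Let $D$ be the departure process of flow~$1$ from server $n$. The end-to-end backlog and virtual delay are $q(t)=A(0,t)-D(0,t)$ and $d(t)=\inf\{T\in\N\mid A(0,t)\leq D(0,t+T)\}$. For $t,T\in\N$, define
\[
Q(t,T)=\max_{0\leq u\leq t}\ A(u,t)-R_{1:n}(u,t+T).
\]

\begin{theorem}[PMOO \cite{BNS22}, see {\cite[Theorems~1 and~3]{Bou22}}]
\label{th:pmoo}
Under $(H_1)$, $q(t)\leq Q(t,0)$, and $d(t)>T$ implies $Q(t,T)>0$.
\end{theorem}

Backlog and delay can thus be treated together. If, for some rate $c$, we have $\p(Q(t,T)+cT\geq b)\leq\varepsilon(b)$ for all $t$, $T$ and $b$, then
\begin{equation}
\label{eq:both}
\p(q(t)\geq b)\leq\varepsilon(b)\qquad\text{and}\qquad\p(d(t)>T)\leq\varepsilon(cT).
\end{equation}

We need a single property of the MMP $A$, due to Duffield~\cite{Duf94} and stated in this form in~\cite[Lemmas~1 and~3]{Bou22}. Let $(\sigma_A(\theta),\rho_A(\theta))$ be its spectral characterization from~\cite[Section~2.2]{Bou22}, with $\rho_A(\theta)<\infty$. For each $t$ there is a process $M_A(\theta,u,t)$, depending only on flow~$1$ and its modulating chain, that is a martingale of mean~$1$ as $u$ decreases from $t$, and satisfies
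\begin{equation}
\label{eq:MA}
M_A(\theta,u,t)\geq e^{\theta(A(u,t)-\rho_A(\theta)(t-u)-\sigma_A(\theta))}.
\end{equation}
If $A$ has i.i.d.\ increments, then $\sigma_A=0$ and $\rho_A(\theta)=\frac1\theta\ln\E[e^{\theta a_1}]$ is non-decreasing.

The \emph{decay rate} is $\theta^*=\sup\{\theta>0\mid\rho_A(\theta)\leq\min_j\rho_j(\theta)\}$. We denote by $\cH_n$ the class of $n$-server networks that satisfy $(H_1)$--$(H_3)$, in which flow~$1$ has i.i.d.\ increments and $0<\theta^*<\infty$. In this class $\rho_A(\theta^*)\leq\rho(\theta^*)$, by Fatou's lemma.

\section{Tandem analysis by pairs of servers}
\label{sec:results}

\subsection{Reduction to adjacent servers}

Consider the exact service generating functions, and the ratios
\[
F_{j:k}(\theta,z)=\sum_{t\geq0}\E[e^{-\theta R_{j:k}(0,t)}]z^t,
\qquad
H_j=\frac{F_{j:j+1}}{F_{j:j}}=\big(1-e^{-\theta\rho_j(\theta)}z\big)F_{j:j+1}.
\]
The union bound gives $F_{1:n}\preceq\prod_jF_{j:j}$~\cite{BNS22}. It counts every slot in which the convolution could switch from one server to the next, although nearby slots give nearly the same value. The following lemma keeps only the amount by which a slot improves on all later ones. As in Hunter's refinement of Boole's inequality~\cite{Hun76}, the correction involves neighboring pairs only.

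\begin{lemma}
\label{lem:pairs}
Assume $(H_1)$--$(H_2)$, and let $\theta>0$ be such that all $\rho_j(\theta)$ are finite. Then each $H_j$ has non-negative coefficients, and $F_{1:n}\preceq F_{1:1}\prod_{j=1}^{n-1}H_j$.
\end{lemma}

The factor $F_{1:1}$ is then removed by a martingale argument at the first server, which is the idea of~\cite{Bou22}.

\begin{theorem}
\label{th:pairs}
Assume $(H_1)$--$(H_2)$, $\theta>0$ and $\rho_A(\theta)\leq c<\min_j\rho_j(\theta)$. For all $t,T\in\N$ and $b\in\R$,
\[
\p(Q(t,T)+cT\geq b)\leq e^{\theta(\sigma_A(\theta)-b)}\prod_{j=1}^{n-1}H_j(\theta,e^{\theta c}).
\]
\end{theorem}

\begin{remark}
Spitzer's identity~\cite{Spi56}, applied to the random walk $R_j-R_{j+1}$ under the measure tilted by $e^{-\theta R_j}$, gives
\[
H_j(\theta,z)=\exp\sum_{k\geq1}\frac{z^k}{k}\,\E\big[\big(e^{-\theta R_{j+1}(0,k)}-e^{-\theta R_j(0,k)}\big)_+\big].
\]
Dropping the subtracted term turns $H_j$ into $F_{j+1:j+1}$. With $c=\rho_A(\theta)$, and up to the constant attached to the MMP, this recovers the backlog bound of~\cite{Bou22} localized at server~$1$. Our proofs do not use this formula.
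\end{remark}

\subsection{Analysis of a pair of servers}
\label{ssec:two}

Fix $j$, $\theta$ and $c$. The shared traffic factors out of $R_j*R_{j+1}$, so it can be averaged first. Set
\begin{equation}
\label{eq:xi}
\xi=\E[e^{\theta(c-r_j)}\mid r_j^{\rm out}]
\qquad\text{and}\qquad
\zeta=\E[e^{\theta(c-r_{j+1})}\mid r_{j+1}^{\rm in}].
\end{equation}
These are $e^{-\theta r_j^{\rm out}}$ and $e^{-\theta r_{j+1}^{\rm in}}$ multiplied by the same constant $\E[e^{\theta(c+a_j^{\rm sh})}]$. They are therefore independent, and identically distributed under $(H_3)$. With i.i.d.\ copies $(\xi_k,\zeta_k)$ of $(\xi,\zeta)$, let
\begin{equation}
\label{eq:mu}
\mu_k=\E\Big[\max_{0\leq u\leq k}\xi_1\cdots\xi_u\,\zeta_{u+1}\cdots\zeta_k\Big].
\end{equation}
Then $\mu_k=e^{\theta ck}\,\E[e^{-\theta R_{j:j+1}(0,k)}]$, so that
\begin{equation}
\label{eq:Hmu}
H_j(\theta,e^{\theta c}z)=(1-\E[\xi]z)\sum_{k\geq0}\mu_kz^k .
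\end{equation}
The next lemma is the core of the paper.

\begin{lemma}
\label{lem:two}
Let $\xi$ and $\zeta$ be any independent positive random variables, with means $\lambda$ and $\lambda'$, and define $\mu_k$ by~\eqref{eq:mu}. Let $p>1$ and $K=p/(p-1)$.
\begin{enumerate}
\item If $\xi$ and $\zeta$ have the same distribution, $\lambda<1$ and $\E[\xi^p]\leq1$, then
$(1-\lambda)\sum_k\mu_k\leq2K$.
\item If $\lambda,\lambda'<1$ and $\E[\xi^p],\E[\zeta^p]\leq1$, then
$(1-\lambda)\sum_k\mu_k\leq(1+K)\big(1+\frac{1-\lambda}{1-\lambda'}\big)$.
\item If $\lambda=\lambda'=1$, then
$\mu_k\leq2+k\,\frac{2-\E[\xi^\alpha]-\E[\zeta^\alpha]}{\alpha(1-\alpha)}$
for all $k\in\N$ and $\alpha\in(0,1)$.
\end{enumerate}
\end{lemma}

In the first case, the union bound would give $1/(1-\lambda)$ in place of $2K$. That quantity is unbounded for fixed $p$.

\subsection{Main theorem for tandem networks}

\begin{theorem}
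\label{th:main}
Assume $(H_1)$--$(H_2)$. Let $0<\theta<\eta$ and $c$ satisfy $\rho_A(\theta)\leq c\leq\min_j\rho_j(\eta)$, and set $K=\eta/(\eta-\theta)$. For all $t,T\in\N$ and $b\in\R$,
\[
\p(Q(t,T)+cT\geq b)\leq C\,e^{\theta(\sigma_A(\theta)-b)},
\]
where one can take
\begin{enumerate}
\item $C=(2K)^{n-1}$ if $(H_3)$ holds;
\item $C=(1+K)^{n-1}\prod_{j=1}^{n-1}(1+\delta_j/\delta_{j+1})$ in all cases, with $\delta_j=1-e^{\theta(c-\rho_j(\theta))}>0$.
\end{enumerate}
In particular, $\p(q(t)\geq b)\leq Ce^{\theta(\sigma_A(\theta)-b)}$ and $\p(d(t)>T)\leq Ce^{\theta(\sigma_A(\theta)-cT)}$.
\end{theorem}

The union bound charges $1/\delta_j$ for server $j$, and the slacks $\delta_j$ vanish in heavy traffic. Theorem~\ref{th:main} involves only ratios of consecutive slacks, and no slack at all in the homogeneous case. The choice $\eta=\theta^*$ gives a bound in terms of $\theta^*$ and $n$.

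\begin{corollary}
\label{cor:kingman}
For every network of $\cH_n$, all $t,T\in\N$, $0<\theta<\theta^*$ and $x>n-1$,
\begin{align}
\E[e^{\theta q(t)}]&\leq\frac{2^{n-1}}{(1-\theta/\theta^*)^n},\label{eq:mgf}\\
\p\big(Q(t,T)+\rho(\theta^*)T\geq x/\theta^*\big)&\leq\Big(\frac{2ex}{n-1}\Big)^{n-1}e^{-x}.\label{eq:tail}
\end{align}
The right-hand side of~\eqref{eq:tail} thus bounds $\p(q(t)\geq b)$ when $x=\theta^*b$, and $\p(d(t)>T)$ when $x=\theta^*\rho(\theta^*)T$.
\end{corollary}

For example, Jensen's inequality and~\eqref{eq:mgf} with $\theta=5\theta^*/8$ give $\E[q(t)]\leq2.68\,n/\theta^*$ at every load.

\begin{remark}[GI/GI/1 queues in series]
The proof of~\eqref{eq:tail} applies to real increments of either sign. Consider $n$ initially empty FIFO stations, with i.i.d.\ inter-arrival times $\tau_i$ and, independently, non-constant service times $y_j(i)$ that are i.i.d.\ over customers $i$ and stations $j$. The sojourn time of customer $t$ is
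\[
J_t=\max_{0\leq i_1\leq\dots\leq i_{n+1}=t}\ \sum_{j=1}^n\sum_{i=i_j}^{i_{j+1}}y_j(i)-\sum_{i=i_1}^{t-1}\tau_i .
\]
Shift the indices as in~\cite{CM23}: set $a_1(i)=-\tau_i$ and $r_j(i+j-1)=-y_j(i)$, and fill the unused slots with independent copies. Then $J_t\leq Q(t,n)$. Hence, if $\theta^*>0$ satisfies $\E[e^{\theta^*(y-\tau)}]=1$, the right-hand side of~\eqref{eq:tail} bounds $\p(\theta^*J_t\geq x+n\ln\E[e^{\theta^*y}])$.
\end{remark}

\subsection{The worst homogeneous network}

Let $\Psi_n(x)$ be the supremum of $\p(\theta^*q(t)\geq x)$ over all networks of $\cH_n$ and all $t$. It is the best backlog bound on $\cH_n$ that is a function of $\theta^*b$ alone. Similarly, let $\Psi_n^d(x)$ be the supremum of $\p(d(t)>T)$ over all networks of $\cH_n$ and all $t,T\in\N$ with $\theta^*\rho(\theta^*)T\geq x$. In both definitions the network may depend on $x$.

\begin{theorem}
\label{th:sharp}
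For every fixed $n\geq2$,
\[
\Psi_n(x)\sim\Psi^d_n(x)\sim\frac{(2x)^{n-1}}{(n-1)!}\,e^{-x}\qquad\text{as }x\to\infty .
\]
Moreover, \eqref{eq:mgf} becomes false if $2^{n-1}$ is replaced by any smaller constant.
\end{theorem}

The lower bounds come from constant arrivals and Bernoulli servers in heavy traffic. By Stirling's formula, the closed form~\eqref{eq:tail} is asymptotically within a factor $e\sqrt{n-1}$ of $\Psi_n$.

\section{The bound of Angrishi and Killat}
\label{sec:AK}

Theorem~3.1 of~\cite{AK11} concerns independent processes with i.i.d.\ increments, without cross traffic and without any homogeneity assumption. It asserts that for $n\geq2$ and $x\geq n-1$,
\begin{equation}
\label{eq:AK}
\p(\theta^*q(t)>x)\leq e^{-(x-n+1)}\sum_{h=0}^{n}\frac{(x-n+1)^h}{h!}.
\end{equation}
The first part of the next proposition shows that no function tending to $0$ can stand on the right-hand side. The second part shows that identical servers do not suffice if their services are Markov-modulated.

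\begin{proposition}
\label{prop:no}
Let $b\geq1$ be an integer and $\epsilon>0$. There are two-server networks with constant arrivals $a_1=1$, no cross traffic and $\theta^*=\ln2$, and times $t$, such that
\begin{enumerate}
\item the servers are independent with i.i.d.\ increments, and $\p(q(t)\geq b)\geq1-\epsilon$;
\item the servers are independent copies of one stationary two-state MMP, and $\p(q(t)\geq b)\geq\frac14-\epsilon$.
\end{enumerate}
\end{proposition}

In both examples, server~2 works at exactly the arrival rate for long periods. It then keeps the largest backlog that server~1 has built in the meantime. In the first example this shows up in Theorem~\ref{th:main} as a large ratio $\delta_1/\delta_2$.

On the other hand, the formula is correct in the tail of homogeneous networks.

\begin{proposition}
\label{prop:yes}
Inequality~\eqref{eq:AK} holds for every network of $\cH_n$ and all $x\geq5(n-1)$.
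\end{proposition}

\section{Numerical evaluation}
\label{sec:num}

One unit of data arrives in each slot, there is no cross traffic, and each server offers $2$ units with probability $\beta>1/2$ and nothing otherwise. The load is $1/(2\beta)$ and $\theta^*=\ln\frac{\beta}{1-\beta}$. With $\delta=1-(1-\beta)e^\theta-\beta e^{-\theta}$, the PMOO backlog bound of~\cite{BNS22} is $\delta^{-n}e^{-\theta b}$, and the localized bound of~\cite{Bou22} is $\delta^{1-n}e^{-\theta b}$. Table~\ref{tab:num} evaluates these formulas, optimized over $\theta$, and compares them with~\eqref{eq:tail}.

\begin{table}[htbp]
\centering
\begin{tabular}{|c|cc|cc|c|}
\hline
 & \multicolumn{2}{c|}{$\beta=0.55$ (load $0.91$)} & \multicolumn{2}{c|}{$\beta=0.51$ (load $0.98$)} & any load\\
$n$ & PMOO & localized & PMOO & localized & Eq.~\eqref{eq:tail}\\
\hline
2 & 24.2 & 17.0 & 31.1 & 20.4 & 13.5\\
5 & 45.3 & 38.3 & 62.9 & 52.3 & 23.0\\
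10 & 80.4 & 73.4 & 115.9 & 105.3 & 37.2\\
\hline
\end{tabular}
\caption{Value of $\theta^*b$ at which each bound on $\p(q(t)\geq b)$ equals $10^{-4}$.}
\label{tab:num}
\end{table}

The relative gain of the localized bound over PMOO shrinks as the path gets longer, whereas that of~\eqref{eq:tail} grows. As the load tends to~$1$, the PMOO and localized values diverge. At light load they can be better than~\eqref{eq:tail}, which ignores the distributions. Theorem~\ref{th:pairs} is at least as good as all three bounds.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:pairs}}
\label{ssec:proofpairs}

Let $U_j(t)=e^{-\theta R_{1:j}(0,t)}$. This variable depends only on the slots before $t$, and
\begin{equation}
\label{eq:U}
U_j(v)\geq U_j(u)e^{-\theta R_j(u,v)}\quad(u\leq v),
\qquad
U_{j+1}(t)=\max_{u\leq t}U_j(u)e^{-\theta R_{j+1}(u,t)}.
\end{equation}
Positive numbers $y_0,\dots,y_t$ satisfy the telescoping identity $\max_uy_u=\sum_u(y_u-\max_{v>u}y_v)_+$, where an empty maximum is $0$. Apply it to the maximum in~\eqref{eq:U}, and bound each $U_j(v)$, $v>u$, from below by the inequality in~\eqref{eq:U}. This gives
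\begin{equation}
\label{eq:lastexit}
U_{j+1}(t)\leq\sum_{u=0}^tU_j(u)\Delta(u,t),
\end{equation}
where
\[
\Delta(u,t)=\Big(e^{-\theta R_{j+1}(u,t)}-\max_{u<v\leq t}e^{-\theta(R_j(u,v)+R_{j+1}(v,t))}\Big)_+ .
\]
We have $\Delta(t,t)=1$ and, for $u<t$,
\[
\Delta(u,t)=e^{-\theta R_{j:j+1}(u,t)}-e^{-\theta r_j(u)}e^{-\theta R_{j:j+1}(u+1,t)}.
\]
Hence $\E[\Delta(u,t)]=[z^{t-u}]H_j$, which is therefore non-negative. As $\Delta(u,t)$ depends only on the slots $u,\dots,t-1$, it is independent of $U_j(u)$. Taking expectations in~\eqref{eq:lastexit} yields $F_{1:j+1}\preceq F_{1:j}H_j$, and the lemma follows by induction. \qed

\subsection{Proof of Theorem~\ref{th:pairs}}
\label{ssec:proofmax}

\paragraph{Step 1: A process in reversed time.}
This step is valid for any real $c$. Let $N=t+T$ and, for $0\leq k\leq N$,
\[
W_k=e^{\theta ck-\theta R_{1:n}(N-k,N)},\qquad M_k=M_A(\theta,\min(t,N-k),t),\qquad V_k=M_kW_k .
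\]
Set $I_0=1$ and $I_k=W_k-e^{\theta(c-r_1(N-k))}W_{k-1}$. We have $I_k\geq0$, because $R_{1:n}(u,N)\leq r_1(u)+R_{1:n}(u+1,N)$. Let $\cF_k$ be generated by $M_0,\dots,M_k$ and by the residual services of the slots $N-k,\dots,N-1$. With $\lambda=e^{\theta(c-\rho_1(\theta))}$, independence gives
\begin{equation}
\label{eq:drift}
\E[V_k-M_kI_k\mid\cF_{k-1}]=\lambda V_{k-1}.
\end{equation}
For $T\leq k\leq N$, inequality~\eqref{eq:MA} reads
\begin{equation}
\label{eq:Vlow}
\tfrac1\theta\ln V_k\geq A(N-k,t)-R_{1:n}(N-k,N)+ck-\rho_A(\theta)(k-T)-\sigma_A(\theta).
\end{equation}

\paragraph{Step 2: Optional stopping.}
Under the hypotheses of the theorem $\lambda<1$. By~\eqref{eq:drift}, $V_k-\sum_{l\leq k}M_lI_l$ is then a supermartingale starting from $0$. Stop it when $V$ first reaches $y>0$, or at time $N$. Since $M_l$ has mean $1$ and is independent of $I_l$, we obtain
\[
y\,\p\Big(\max_{k\leq N}V_k\geq y\Big)\leq\sum_{k=0}^N\E[I_k].
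\]
Now $\E[I_k]$ is the $k$-th coefficient of $(1-\lambda z)F_{1:n}(\theta,e^{\theta c}z)$. All coefficients of this series are non-negative, as $N$ is arbitrary. The series converges at $z=1$, because $F_{1:n}\preceq\prod_jF_{j:j}$ and $c<\min_j\rho_j(\theta)$. By Lemma~\ref{lem:pairs},
\[
\sum_{k=0}^N\E[I_k]\leq(1-\lambda)F_{1:n}(\theta,e^{\theta c})\leq\prod_{j=1}^{n-1}H_j(\theta,e^{\theta c}).
\]
Finally, \eqref{eq:Vlow} and $\rho_A(\theta)\leq c$ show that $Q(t,T)+cT\geq b$ implies $\max_kV_k\geq e^{\theta(b-\sigma_A(\theta))}$. \qed

\subsection{Proof of Lemma~\ref{lem:two}}

We work in $L^2(0,\infty)$ with the Lebesgue measure. In all three cases $\lambda,\lambda'\leq1$.

\paragraph{Step 1: Lindley's recursion as a linear equation.}
Let $P_\xi f(y)=\E[f(y/\xi)]$, and define $P_\zeta$ likewise. The operator $P_\xi$ preserves positivity, has norm at most $\E[\sqrt\xi]\leq1$, and its adjoint is $P_\xi^*f(y)=\E[\xi f(\xi y)]$. Set
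\[
\cT=P_\xi^*P_\zeta,\qquad\cE(f,g)=\langle f-\cT f,g\rangle .
\]
By independence, $\cT f(y)=\E[\xi f(y\xi/\zeta)]$. In particular $\int\cT f=\lambda'\int f$ for integrable $f$.

Write the maximum in~\eqref{eq:mu} as $\xi_1\cdots\xi_kY_k$. Then $Y_0=1$ and $Y_k=\max(1,Y_{k-1}\zeta_k/\xi_k)$. The functions $G_k(y)=\E[\xi_1\cdots\xi_k\mathbf 1_{Y_k>y}]$ satisfy $\int G_k=\mu_k$, $G_0=\mathbf 1_{(0,1)}$ and, for $k\geq1$,
\begin{equation}
\label{eq:G}
G_k=\lambda^k\ \text{ on }(0,1),\qquad G_k=\cT G_{k-1}\ \text{ on }[1,\infty).
\end{equation}

\paragraph{Step 2: Test functions.}
For $p\geq1$, let $\varphi_p(y)=\min(1,y^{-p})$. We have $P_\xi\varphi_1(y)=\E[\min(1,\xi/y)]\leq\varphi_1(y)$ and $P_\xi^*\varphi_1(y)=\E[\min(\xi,1/y)]\leq\varphi_1(y)$, and the same holds for $\zeta$. Therefore $\cT\varphi_1\leq\varphi_1$ and $\cT^*\varphi_1\leq\varphi_1$. It follows that
\begin{equation}
\label{eq:mono}
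0\leq g\leq\varphi_1\quad\Longrightarrow\quad\cE(g,\varphi_1)=\langle g,\varphi_1-\cT^*\varphi_1\rangle\leq\cE(\varphi_1,\varphi_1).
\end{equation}
Expanding the products shows that, for every $f$,
\[
\cE(f,f)=\langle f,f-P_\xi f\rangle+\langle f,f-P_\zeta f\rangle-\langle f-P_\xi f,f-P_\zeta f\rangle .
\]
The last inner product is non-negative if $P_\xi=P_\zeta$, and also if $f=\varphi_1$. Let $\Phi_p(x)=\int_0^\infty\varphi_p(y)\varphi_p(y/x)\,dy$. If $p=1$, or if $\xi$ and $\zeta$ have the same distribution, we thus have
\begin{equation}
\label{eq:energy}
\cE(\varphi_p,\varphi_p)\leq\big(\Phi_p(1)-\E[\Phi_p(\xi)]\big)+\big(\Phi_p(1)-\E[\Phi_p(\zeta)]\big).
\end{equation}
For $x\leq1$, splitting the integral at $x$ and at $1$ gives
\begin{equation}
\label{eq:Phi}
\Phi_1(x)=2x-x\ln x,\qquad\Phi_p(x)=\frac{p}{p-1}\Big(x-\frac{x^p}{2p-1}\Big)\quad(p>1).
\end{equation}
The values for $x\geq1$ follow from $\Phi_p(x)=x\Phi_p(1/x)$. One finds that, for all $p\geq1$, $\Phi_p$ is twice continuously differentiable on $(0,\infty)$, with
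\begin{equation}
\label{eq:Phi2}
\Phi_p''(x)=-\frac{p^2}{2p-1}\min\big(x^{p-2},x^{-p-1}\big).
\end{equation}
The right-hand sides in~\eqref{eq:Phi} have second derivative $-\frac{p^2}{2p-1}x^{p-2}\leq\Phi_p''(x)$, and agree with $\Phi_p$ to first order at $x=1$. They are therefore \emph{lower bounds on $\Phi_p(x)$ for all $x>0$}.

\paragraph{Step 3: Statements 1 and 2.}
Let $g=(1-\lambda)\sum_kG_k$ and $H=\int g=(1-\lambda)\sum_k\mu_k$. This is finite, since $\mu_k\leq\sum_u\lambda^u(\lambda')^{k-u}$. By~\eqref{eq:G}, $g=1$ on $(0,1)$ and $g=\cT g$ on $[1,\infty)$. An induction on the partial sums, using $\cT\varphi_1\leq\varphi_1$, gives $0\leq g\leq\varphi_1$, so $g\in L^2$. As $g-\cT g$ vanishes outside $(0,1)$,
\begin{equation}
\label{eq:capacity}
\cE(g,f)=\int(g-\cT g)=(1-\lambda')H\qquad\text{for all }f\in L^2\text{ equal to $1$ on }(0,1).
\end{equation}

For statement~1, $\cT=P_\xi^*P_\xi$ is a self-adjoint contraction, so the form $\cE$ is symmetric and non-negative. We can then use the classical argument for the Dirichlet principle (see e.g.~\cite{DS84}). By~\eqref{eq:capacity} with $f=g$ and with $f=\varphi_p$,
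\[
0\leq\cE(\varphi_p-g,\varphi_p-g)=\cE(\varphi_p,\varphi_p)-(1-\lambda)H.
\]
Combining this with~\eqref{eq:energy} and the lower bound~\eqref{eq:Phi},
\[
(1-\lambda)H\leq2K\Big(1-\lambda-\frac{1-\E[\xi^p]}{2p-1}\Big)\leq2K(1-\lambda).
\]

For statement~2, \eqref{eq:capacity} and~\eqref{eq:mono} give $(1-\lambda')H\leq\cE(\varphi_1,\varphi_1)$. From the lower bound~\eqref{eq:Phi} and $x\ln x\leq(x^p-x)/(p-1)$,
\[
\Phi_1(1)-\E[\Phi_1(\xi)]\leq2(1-\lambda)+\frac{1-\lambda}{p-1}=(1+K)(1-\lambda).
\]
The same holds for $\zeta$ with $\lambda'$, and~\eqref{eq:energy} concludes.

\paragraph{Step 4: Statement 3.}
Here $0\leq G_k\leq\varphi_1$ by induction. Since $G_k-\cT G_{k-1}$ vanishes outside $(0,1)$ and $\lambda'=1$,
\[
\mu_k-\mu_{k-1}=\langle G_k-\cT G_{k-1},\varphi_1\rangle=\langle G_k-G_{k-1},\varphi_1\rangle+\cE(G_{k-1},\varphi_1).
\]
Sum these identities, and use~\eqref{eq:mono}, $\mu_0=\langle G_0,\varphi_1\rangle$ and $\|\varphi_1\|^2=2$:
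\[
\mu_k\leq\langle G_k,\varphi_1\rangle+k\,\cE(\varphi_1,\varphi_1)\leq2+k\,\cE(\varphi_1,\varphi_1).
\]
By~\eqref{eq:Phi2}, $-\Phi_1''(x)=\min(x^{-1},x^{-2})\leq x^{\alpha-2}$. So $x\mapsto\Phi_1(x)-\frac{x^\alpha}{\alpha(1-\alpha)}$ is convex, and Jensen's inequality with $\E[\xi]=1$ gives
\[
\Phi_1(1)-\E[\Phi_1(\xi)]\leq\frac{1-\E[\xi^\alpha]}{\alpha(1-\alpha)}.
\]
The same holds for $\zeta$, and~\eqref{eq:energy} concludes. \qed

\subsection{Proofs of Theorem~\ref{th:main} and Corollary~\ref{cor:kingman}}

\paragraph{Theorem~\ref{th:main}.}
Take $\xi$ and $\zeta$ as in~\eqref{eq:xi}, and $p=\eta/\theta$, so that $p/(p-1)=K$. Their means are $1-\delta_j$ and $1-\delta_{j+1}$. Both are less than $1$, because $c\leq\rho_j(\eta)<\rho_j(\theta)$ for every $j$. By the conditional Jensen inequality, $\E[\xi^p]\leq\E[e^{\eta(c-r_j)}]\leq1$, and likewise $\E[\zeta^p]\leq1$. Equation~\eqref{eq:Hmu} and Lemma~\ref{lem:two} then bound $H_j(\theta,e^{\theta c})$ by $(1+K)(1+\delta_j/\delta_{j+1})$ in all cases, and by $2K$ under $(H_3)$. It remains to apply Theorem~\ref{th:pairs} and~\eqref{eq:both}. \qed

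\paragraph{Corollary~\ref{cor:kingman}.}
The values $\eta=\theta^*$ and $c=\rho(\theta^*)$ are admissible for every $\theta<\theta^*$, and $K=(1-\theta/\theta^*)^{-1}$. Choosing $\theta$ such that $K=x/(n-1)$ gives~\eqref{eq:tail}.

For~\eqref{eq:mgf}, let $\tilde U_j(t)=\max_{u\leq t}e^{\theta(A(u,t)-R_{1:j}(u,t))}$. These variables satisfy~\eqref{eq:U} with $R_j-A$ and $R_{j+1}-A$ in place of $R_j$ and $R_{j+1}$. So they satisfy~\eqref{eq:lastexit} with $e^{\theta A(u,t)}\Delta(u,t)$ in place of $\Delta(u,t)$. As $A$ has i.i.d.\ increments and $\rho_A(\theta)\leq c$,
\[
\sup_t\E[\tilde U_{j+1}(t)]\leq H_j(\theta,e^{\theta c})\sup_t\E[\tilde U_j(t)]\leq2K\sup_t\E[\tilde U_j(t)].
\]
By Kingman's bound, $\max_{u\leq t}(A-R_1)(u,t)$ is stochastically smaller than an exponential variable of rate $\theta^*$. Thus $\E[\tilde U_1(t)]\leq K$, and $\E[e^{\theta q(t)}]\leq\E[\tilde U_n(t)]\leq2^{n-1}K^n$. \qed

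\subsection{Proof of Theorem~\ref{th:sharp}}
\label{ssec:proofsharp}

\paragraph{Step 1: The end-to-end service at a fixed time.}
Consider a network of $\cH_n$, $0<\vartheta\leq\theta^*$ and $\alpha\in(0,1)$. Define
\[
\kappa(\vartheta,\alpha)=2\vartheta\,\frac{\rho(\alpha\vartheta)-\rho(\vartheta)}{1-\alpha}
\qquad\text{and}\qquad
\Pi_n(y)=\sum_{i=0}^{n-1}\binom{n-1}{i}2^{n-1-i}\frac{y^i}{i!}.
\]
We claim that, for all $k\in\N$,
\begin{equation}
\label{eq:fixed}
e^{\vartheta\rho(\vartheta)k}\,\E[e^{-\vartheta R_{1:n}(0,k)}]\leq\Pi_n\big(\kappa(\vartheta,\alpha)k\big).
\end{equation}
Use~\eqref{eq:xi} with exponent $\vartheta$ and rate $\rho(\vartheta)$, so that $\E[\xi]=\E[\zeta]=1$. By the conditional Jensen inequality,
\[
\E[\zeta^\alpha]=\E[\xi^\alpha]\geq e^{\alpha\vartheta(\rho(\vartheta)-\rho(\alpha\vartheta))}\geq1-\alpha\vartheta(\rho(\alpha\vartheta)-\rho(\vartheta)).
\]
Statement~3 of Lemma~\ref{lem:two} gives $\mu_k\leq2+\kappa k$, where $\kappa=\kappa(\vartheta,\alpha)$.

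View the coefficients of $H_j(\vartheta,e^{\vartheta\rho(\vartheta)}z)$ as a positive measure $h_j$ on $\N$. By~\eqref{eq:Hmu}, $h_j([0,k])=\mu_k$. Let $h$ be the measure on $[0,\infty)$ with an atom of mass $2$ at the origin and density $\kappa$. Then $h_j([0,y])\leq h([0,y])$ for all $y\geq0$, and this order is preserved by convolution with a positive measure on $[0,\infty)$. By Lemma~\ref{lem:pairs}, the left-hand side of~\eqref{eq:fixed} is at most the mass of $[0,k]$ under the ordinary convolution of $h_1,\dots,h_{n-1}$. Replacing these measures by $h$, one at a time, bounds this mass by $\Pi_n(\kappa k)$.

\paragraph{Step 2: The upper bound.}
Fix $w\in(0,1)$, and set $c=\rho(\theta^*)$ and $\theta=(1-w)\theta^*$. The function $\chi(\vartheta)=\vartheta(\rho(\vartheta)-c)$ is concave, positive on $(0,\theta^*)$ and zero at $\theta^*$. Let $\gamma=\chi(\theta)>0$. Concavity gives $\gamma\geq\frac{\theta^*-\theta}{\theta^*-\theta/2}\chi(\theta/2)\geq w\chi(\theta/2)$. Therefore
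\begin{equation}
\label{eq:kappas}
\kappa(\theta^*,1-w)=\frac{2\gamma}{w(1-w)},\qquad\kappa(\theta,\tfrac12)\leq8\chi(\theta/2)\leq\frac{8\gamma}{w}.
\end{equation}
Let $N=t+T$ and $Z_k=A(N-k,t)-R_{1:n}(N-k,N)+cT$ for $T\leq k\leq N$, so that $Q(t,T)+cT=\max_kZ_k$. For $\vartheta\in\{\theta,\theta^*\}$, let $V^\vartheta$ be the process of Paragraph~\ref{ssec:proofmax} with exponent $\vartheta$ and rate $\rho(\vartheta)$. By~\eqref{eq:drift} with $\lambda=1$, it is a non-negative submartingale. Its mean is bounded by~\eqref{eq:fixed}. By~\eqref{eq:Vlow} and $\rho_A(\vartheta)\leq c$,
\[
V_k^\vartheta\geq e^{\vartheta Z_k+\chi(\vartheta)k}.
\]
We split time at $\gamma k=y_0$, where $y_0=w(1+w)x$. Doob's submartingale inequality for $V^{\theta^*}$, with~\eqref{eq:kappas}, gives
\[
\p(\exists k:\ \gamma k\leq y_0,\ \theta^*Z_k\geq x)\leq e^{-x}\,\Pi_n\Big(2x\frac{1+w}{1-w}\Big).
\]
If $y_0+i\leq\gamma k\leq y_0+i+1$ for some $i\in\N$ and $\theta^*Z_k\geq x$, then $V_k^\theta\geq e^{(1+w^2)x+i}$. Applying Doob's inequality to $V^\theta$ for each $i$, we obtain in total
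\[
\p\big(Q(t,T)+cT\geq x/\theta^*\big)\leq e^{-x}\,\Pi_n\Big(2x\frac{1+w}{1-w}\Big)+e^{-(1+w^2)x}\sum_{i\geq0}e^{-i}\,\Pi_n\Big(\frac{8(y_0+i+1)}{w}\Big).
\]
The right-hand side depends only on $n$, $w$ and $x$. By Theorem~\ref{th:pmoo}, it bounds both $\Psi_n(x)$ and $\Psi_n^d(x)$. Its second term is $O(x^{n-1}e^{-(1+w^2)x})$. Letting $x\to\infty$ and then $w\to0$ shows that both suprema are at most $(1+o(1))(2x)^{n-1}e^{-x}/(n-1)!$.

\paragraph{Step 3: The Brownian tandem.}
Let $B_1,\dots,B_n$ be independent Brownian motions with unit variance and drift $-1/2$, and
\[
Y(\tau)=\sup_{0\leq t_1\leq\dots\leq t_{n+1}=\tau}\ \sum_{j=1}^n\big(B_j(t_{j+1})-B_j(t_j)\big).
\]
FitzGerald and Warren~\cite[Theorem~2 and Proposition~5]{FW20} prove that, as $\tau\to\infty$, $Y(\tau)$ converges in distribution to
\[
L_n=\max_\pi\sum_{(i,j)\in\pi}e_{ij}.
\]
Here the $e_{ij}$ are i.i.d.\ exponential variables of rate $1$, and $\pi$ ranges over the up-right lattice paths from $(1,1)$ to the line $i+j=n+1$.

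There are $2^{n-1}$ paths. Each has $n$ sites, so the tail of its weight is equivalent to $x^{n-1}e^{-x}/(n-1)!$. Two distinct paths share $k$ sites, with $1\leq k\leq n-1$. The smaller of their weights is the sum of a Gamma$(k)$ variable and of an independent minimum of two independent Gamma$(n-k)$ variables. This minimum has a finite exponential moment of order $1$, so both weights exceed $x$ with probability $O(x^{n-2}e^{-x})$. The Bonferroni inequalities, followed by an integration, give
\begin{equation}
\label{eq:Ln}
\p(L_n>x)\underset{x\to\infty}{\sim}\frac{(2x)^{n-1}}{(n-1)!}e^{-x},
\qquad
\E[e^{\alpha L_n}]\underset{\alpha\uparrow1}{\sim}\frac{2^{n-1}}{(1-\alpha)^n}.
\end{equation}

\paragraph{Step 4: The lower bounds.}
Take the network of Section~\ref{sec:num}, which belongs to $\cH_n$. Let it start empty, and let each server forward in each slot as much data as its offered service allows, including data received in that slot. Lindley's recursion then gives $q(t)=Q(t,0)$. Moreover $\rho(\theta^*)=1$, and $d(t)>T$ is equivalent to $q(t+T)>T$.

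Let $\beta\downarrow1/2$, so that $\theta^*\to0$. The increments $\theta^*(1-s_j)=\pm\theta^*$ have mean $-\theta^*\tanh(\theta^*/2)\sim-(\theta^*)^2/2$. By the functional central limit theorem and the continuous mapping theorem, $\theta^*q(\lfloor\tau/(\theta^*)^2\rfloor)$ converges in distribution to $Y(\tau)$. Applying the portmanteau theorem as $\beta\downarrow1/2$, and again as $\tau\to\infty$, yields $\Psi_n(x)\geq\p(L_n>x)$. With $T=\lceil x/\theta^*\rceil$, the same argument yields $\Psi_n^d(x)\geq\p(L_n>x)$. By Fatou's lemma, the supremum of $\E[e^{\alpha\theta^*q(t)}]$ over these networks and times is at least $\E[e^{\alpha L_n}]$, for every $\alpha\in(0,1)$. Equation~\eqref{eq:Ln} completes the proof. \qed

\subsection{Proofs of Propositions~\ref{prop:no} and~\ref{prop:yes}}

\paragraph{Proposition~\ref{prop:no}.}
The servers forward data as in Step~4 above, so that $q(t)=Q(t,0)$. In each slot a server is in one of two modes. When \emph{steady}, it offers exactly $1$. When \emph{erratic}, it offers $0$ with probability $1/3$ and $2$ otherwise, independently of everything else. In the steady mode $\E[e^{\theta(1-s)}]=1$ for all $\theta$. In the erratic mode this expectation equals $1$ at $\theta=\ln2$ and exceeds $1$ beyond. Hence $\theta^*=\ln2$ in both constructions below.

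Let $t=lb$, and cut the first $t$ slots into $l$ blocks of length $b$. Suppose that server~2 is steady in all these slots, and that server~1 offers nothing during a block that starts at $u$. Then
\[
q(t)\geq A(u,t)-R_1(u,u+b)-R_2(u+b,t)=b .
\]
If server~1 is erratic throughout, such a block exists with probability $\pi_l=1-(1-3^{-b})^l$.

For statement~1, server~1 is always erratic, and server~2 is erratic with probability $\nu>0$, independently in each slot. Then $\p(q(t)\geq b)\geq(1-\nu)^t\pi_l$. For statement~2, the mode of each server is a stationary Markov chain that changes state with probability $\nu$ in each slot. Then $\p(q(t)\geq b)\geq\frac14(1-\nu)^{2t}\pi_l$. In both cases, choose $l$ large and then $\nu$ small. \qed

\paragraph{Proposition~\ref{prop:yes}.}
Let $l=n-1$ and $x\geq5l$. Keep only the terms $h=l$ and $h=l+1$ in~\eqref{eq:AK}. The ratio of the right-hand side of~\eqref{eq:AK} to that of~\eqref{eq:tail} is then at least
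\[
\Big(\frac{x-l}{2x}\Big)^l\,\frac{l^l}{l!}\Big(1+\frac{x-l}{l+1}\Big)\geq u_l\Big(1+\frac{4l}{l+1}\Big),\qquad\text{where }u_l=\frac{(2l/5)^l}{l!}.
\]
This lower bound equals $6/5$ for $l=1$ and $88/75$ for $l=2$. The ratio $u_{l+1}/u_l=\frac25(1+1/l)^l$ is increasing and first exceeds $1$ at $l=6$, so $u_l\geq u_6>0.26$ for all $l$. For $l\geq3$, the lower bound is thus at least $4u_6>1$. \qed

\section{Conclusion}

For independent processes with i.i.d.\ increments, the decay rate and the path length control the backlog of a homogeneous tandem network, and they do not control that of a general one. In the homogeneous case, each additional hop costs a factor of exactly two in the worst-case asymptotic tail, compared with independent queues that attain Kingman's bound. The reduction to pairs of adjacent servers needs no homogeneity, and replaces the union bound at every hop.

We have determined $\Psi_n(x)$ only asymptotically. Paragraph~\ref{ssec:proofsharp} shows that $\Psi_n(x)\geq\p(L_n>x)$ for all $x>0$, and $2L_n$ is distributed as the largest eigenvalue of a real Wishart matrix~\cite{FW20}. We do not know whether equality holds, that is, whether the Brownian tandem is the worst one at every level. Nor have we decided whether~\eqref{eq:AK} holds on $\cH_n$ for $n-1<x<5(n-1)$. Finally, Proposition~\ref{prop:no} shows that Markov-modulated servers require at least one more parameter, and it would be useful to identify the right one.

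\end{document}
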